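# A Short Convergence Proof for the Intermediate Gradient Method with Tunable Oracle Fidelity

Claude

*Autonomous unpublished manuscript*

## Abstract

In black-box optimization, the accuracy of an oracle call can often be bought with computing time. To decide how to spend this time under adversarial noise, Suvorikova et al. (2026) prove a convergence theorem for an intermediate gradient method with time-varying gradient errors. Their proof uses an estimate sequence and nine lemmas. We prove the theorem, for the same algorithm and the same parameters, by adding three elementary inequalities. The key step moves the gradient error inside a convex combination that the method already forms. The resulting bound has the same contraction factor, and its noise term is smaller by a factor of at least $4(L/\mu)^\nu$, where $\nu\in[0,1/2]$ measures the amount of acceleration. We also derive the corresponding wall-clock complexity.

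## 1 Introduction

When an objective is computed by a simulation, its gradient usually has to be estimated from approximate function values. Longer simulations give better values, so the user must choose both the number of iterations and the accuracy of each one. Van Dessel and Glineur [2] studied this choice for first-order oracles, and Suvorikova et al. [1] for zeroth-order oracles. It requires a convergence bound that shows how much the error of each iteration affects the output.

For adversarial noise, that bound is Theorem 1 of [1]. It concerns an intermediate gradient method (IGM), a relative of the RE-AGM method of Vasin et al. [3], and is proved with Nesterov's estimate sequences [4]. The closest later work is by Vasin, Tyurin and Gasnikov [5]. They analyze the same updates with other parameters, again by estimate sequences, and show that a fixed error level $\Delta$ contributes only $O(\Delta^2/\mu)$ to the residual. They also report a comparable result for another method, obtained with the framework of [6]. Gürbüzbalaban [7] had earlier studied worst-case errors in momentum methods by control-theoretic tools.

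*We prove the theorem of [1] directly, without estimate sequences.* Several ingredients are known. The potential is the usual one for exact acceleration; see Bansal and Gupta [8] and Wilson, Recht and Jordan [9]. Giving up half of the strong convexity to absorb a gradient error appears in Devolder, Glineur and Nesterov [10]. Measuring descent by the norm of the inexact gradient appears in [5]. This note contributes the following.

- **A short proof.** One application of convexity of the squared norm handles the error in the momentum sequence. The whole argument is a one-step lemma and an estimate of the root of a quadratic.
- **A sharper bound for the unchanged algorithm.** Thm. 1 implies both inequalities of [1, Thm. 1], with their constants. It gives an error floor of the order found in [5] for every $\nu\in[0,1/2]$.
- **The wall-clock consequence.** We prove the master lemma of [1] by Hölder's inequality (Prop. 1) and combine it with Thm. 1 (Prop. 2).

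**Paper organization.** Sec. 2 recalls the cost model. Sec. 3 states the method and the theorem, and Sec. 4 applies them to noisy function values. Sec. 5 compares the proofs. Appx. A proves the theorem without using either proposition, and Appx. B proves the propositions.

**Notations.** We work in $\mathbb R^d$ with the Euclidean norm. The point $x^*$ minimizes $f$, and $f^*:=f(x^*)$. For a starting point $x^0$, we put $R:=\|x^0-x^*\|$.

## 2 Wall-clock complexity

We use the setting of [1].

**Assumption 1** (Regularity of $f$). The function $f:\mathbb R^d\to\mathbb R$ is $L$-smooth and $\mu$-strongly convex, with $0<\mu\le L$. Thus, for all $x,y$,

$$
\frac\mu2\|x-y\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac L2\|x-y\|^2. \tag{1}
$$

**Definition 1** (Adversarial noise). A query at $x$ with fidelity $\delta>0$ returns a number $\hat f(x)$ with $|\hat f(x)-f(x)|\le\delta$.

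An iteration run at fidelity $\delta$ costs $\delta^{-\gamma}$, where $\gamma>0$. Hence $N$ iterations take time

$$
T_{\rm total}:=\sum_{k=0}^{N-1}\delta_k^{-\gamma}.
$$

When the fidelities enter an error bound through a weighted sum of powers, the cheapest schedule is explicit.

**Proposition 1** (Optimal fidelity allocation; [1, Prop. 1]). *Let $r,\epsilon,\alpha_0,\dots,\alpha_{N-1}>0$ and $A_N:=\sum_k\alpha_k^{\gamma/(r+\gamma)}$. Subject to $\sum_k\alpha_k\delta_k^r\le\epsilon$, the minimum of $T_{\rm total}$ is $\epsilon^{-\gamma/r}A_N^{(r+\gamma)/r}$. It is attained at*

$$
\delta_k^*=(\epsilon/A_N)^{1/r}\,\alpha_k^{-1/(r+\gamma)}.
$$

The proof is in Appx. B. The next section supplies the weights $\alpha_k$.

## 3 Convergence of the intermediate gradient method

**Algorithm 1** (IGM, [1]). Given $x^0$, $L$, $\mu$ and $\nu\in[0,1/2]$, set $u^0=x^0$ and

$$
h=\frac1{4L},\qquad q=\frac{\mu}{16L},\qquad s=1+\frac14\Big(\frac\mu{2L}\Big)^{\nu},\qquad m=1-\frac14\Big(\frac\mu{2L}\Big)^{\nu}.
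$$

Let $\omega$ be the positive root of

$$
m\omega^2+(s-m)\omega=q. \tag{2}
$$

For $k=0,\dots,N-1$, compute

$$
\begin{aligned}
y^k&=\frac{\omega u^k+x^k}{1+\omega},\\
u^{k+1}&=(1-\omega)u^k+\omega y^k-\frac{2\omega}{\mu}\,\tilde g^k,\\
x^{k+1}&=y^k-h\,\tilde g^k.
\end{aligned} \tag{3}
$$

Here $\tilde g^k$ is any vector, possibly chosen adaptively, such that

$$
\|\tilde g^k-\nabla f(y^k)\|\le\Delta_k. \tag{4}
$$

**Theorem 1.** *Let Asm. 1 and (4) hold, and let $0\le\nu\le1/2$. Put*

$$
\theta:=\frac18\Big(\frac{\mu}{2L}\Big)^{1-\nu},\qquad V_0:=f(x^0)-f^*+\frac\mu4R^2.
$$

*Then, for every $N$, Algorithm 1 satisfies*

$$
f(x^N)-f^*\le(1-\theta)^NV_0+6\theta\sum_{k=0}^{N-1}(1-\theta)^{N-k-1}\frac{\Delta_k^2}{\mu}. \tag{5}
$$

*In particular, with $\bar\theta:=\frac1{16}(\mu/L)^{1-\nu}$,*

$$
\begin{aligned}
f(x^N)-f^*&\le(1-\theta)^NV_0+3\Big(\frac\mu L\Big)^{1-2\nu}\sum_{k=0}^{N-1}(1-\theta)^{N-k-1}\frac{\Delta_k^2}{\mu}\\
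&\le(1-\bar\theta)^NLR^2+3\Big(\frac\mu L\Big)^{1-2\nu}\sum_{k=0}^{N-1}(1-\bar\theta)^{N-k-1}\frac{\Delta_k^2}{\mu}.
\end{aligned} \tag{6}
$$

The proof is in Appx. A. The two inequalities in (6) are Theorem 1 of [1]. The range of $\nu$ is also that of [1], where it is stated in the supporting lemmas and used as $\nu=1-1/p$ with $p\in[1,2]$.

**Remark 1** (Error floor). If $\Delta_k\le\Delta$ for all $k$, the noise term in (5) is at most $6\Delta^2/\mu$. A standard example shows that this is sharp up to a factor of $12$. Take $f(x)=\frac\mu2\|x\|^2$, a constant gradient error $\zeta$ of norm $\Delta$, and $x^0=-\zeta/\mu$. The method never moves, and the residual stays at $\Delta^2/(2\mu)$.

## 4 Adversarial noise

At iteration $k$, estimate the gradient by forward differences in an orthonormal basis $e_1,\dots,e_d$, using fidelity $\delta_k$:

$$
\tilde g^k=\sum_{i=1}^d\frac{\hat f(y^k+\tau_ke_i)-\hat f(y^k)}{\tau_k}\,e_i,\qquad\tau_k=2\sqrt{\delta_k/L}. \tag{7}
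$$

As in [1], the queries of one iteration run in parallel. Running them sequentially multiplies the time by $d+1$.

**Proposition 2** (Time-varying fidelity). *Let Asm. 1 hold, let $p\in[1,2]$, and let $0<\varepsilon\le LR^2$. Run Algorithm 1 with $\nu=1-1/p$ and the estimate (7) for*

$$
N=\Big\lceil\frac1\theta\ln\frac{2LR^2}{\varepsilon}\Big\rceil\ \text{ steps},\qquad\text{where }\ \frac1\theta=8\Big(\frac{2L}{\mu}\Big)^{1/p}.
$$

*There is an explicit schedule $\{\delta_k\}$ that guarantees $f(x^N)-f^*\le\varepsilon$ and has*

$$
T_{\rm total}\le\min\Big\{N,\ \frac{\mathrm e\,(1+\gamma^{-1})}{\theta}\Big\}\Big(\frac{48\,dL}{\mu\varepsilon}\Big)^{\gamma}. \tag{8}
$$

The proof is in Appx. B.

**Take-away message.** The exponent of $L/\mu$ in (8) is $\frac1p+\gamma$. In [1, Prop. 5] it is $\frac{1-\gamma}p+2\gamma$, which is larger by $\gamma(1-\frac1p)$. This excess is what makes that bound favor $p=1$ when $\gamma>1$. The bound (8) favors full acceleration, $p=2$, for every $\gamma$.

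## 5 Discussion and limitations

**Discussion.** The proof in [1] builds a quadratic minorant of $f$ from each inexact gradient and mixes the minorants into a sequence of models. One induction bounds the models from above. A second bounds their minima from below, up to an accumulated error. This requires two-sided estimates for a perturbed square and a two-sided comparison of $\|\tilde g^k\|^2$ with $\|\nabla f(y^k)\|^2$. The comparison is where the factor $(L/\mu)^\nu$ is lost. The analysis in [5] avoids that loss, but keeps the minorants, the model minima and the two-sided estimates.

Appx. A needs none of these. It uses the three inequalities of a potential proof for exact gradients, and the error $\zeta$ enters in just two places. In the descent step it adds $\frac h2\|\zeta\|^2$. In the momentum step it replaces $y$ by $y-2\zeta/\mu$ in the average $(1-\omega)u+\omega y$. Convexity then charges it with weight $\omega$, which is also the rate at which the potential contracts.

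**Limitations.** (i) Like the original theorem, ours treats unconstrained Euclidean problems with known $L$ and $\mu$. We do not cover the relative errors or the adaptivity of [5]. (ii) The order $\Delta^2/\mu$ of the floor is not new. Our comparison of proofs concerns [1] and [5], which analyze the updates (3); we have not examined the proof for the other method reported in [5, Rem. 3.1]. (iii) Sec. 4 compares upper bounds and does not rank methods on individual instances.

## A Proof of Theorem 1

Define the nonnegative potential

$$
V_k:=f(x^k)-f^*+\frac\mu4\|u^k-x^*\|^2.
$$

**Lemma 1.** *Under Asm. 1 and (4), the updates (3) with any $0<\omega\le\sqrt q$ satisfy*

$$
V_{k+1}\le(1-\omega)V_k+2(\omega+q)\frac{\Delta_k^2}{\mu}.
$$

*Proof.* Translate so that $x^*=0$ and $f^*=0$, and drop the index $k$. Note that $\omega\le1/4$. Put

$$
g:=\nabla f(y),\qquad\zeta:=\tilde g-g,\qquad z:=(1-\omega)u+\omega y.
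$$

Since $\omega u=(1+\omega)y-x$, we have $\omega z=y-(1-\omega)x$.

*Convexity.* By (1), $f(y)\le f(x)+\langle g,y-x\rangle$ and $f(y)\le\langle g,y\rangle-\frac\mu2\|y\|^2$. Averaging with weights $1-\omega$ and $\omega$ gives

$$
f(y)\le(1-\omega)f(x)+\omega\langle g,z\rangle-\frac{\omega\mu}2\|y\|^2. \tag{9}
$$

*Descent.* We have $2\langle g,\tilde g\rangle=\|g\|^2+\|\tilde g\|^2-\|\zeta\|^2\ge\|\tilde g\|^2-\|\zeta\|^2$. With (1), $Lh\le\frac12$ and $h=4q/\mu$, this gives

$$
f(x^{k+1})\le f(y)-h\langle g,\tilde g\rangle+\frac{Lh^2}2\|\tilde g\|^2\le f(y)-\frac q\mu\|\tilde g\|^2+\frac{2q}\mu\|\zeta\|^2. \tag{10}
$$

*Distance.* Expand the square of $u^{k+1}=z-\frac{2\omega}\mu\tilde g$, keeping the error together with $z$:

$$
\frac\mu4\|u^{k+1}\|^2=\frac\mu4\Big\|z-\frac{2\omega}\mu\zeta\Big\|^2-\omega\langle g,z\rangle+\frac{\omega^2}\mu\big(\|\tilde g\|^2-\|\zeta\|^2\big).
$$

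The vector $z-\frac{2\omega}\mu\zeta$ is the convex combination $(1-\omega)u+\omega\big(y-\frac2\mu\zeta\big)$, and $\|y-\frac2\mu\zeta\|^2\le2\|y\|^2+\frac8{\mu^2}\|\zeta\|^2$. Convexity of $\|\cdot\|^2$ therefore gives

$$
\frac\mu4\|u^{k+1}\|^2\le(1-\omega)\frac\mu4\|u\|^2+\frac{\omega\mu}2\|y\|^2+\frac{2\omega}\mu\|\zeta\|^2-\omega\langle g,z\rangle+\frac{\omega^2}\mu\|\tilde g\|^2. \tag{11}
$$

Add (9), (10) and (11). The terms in $f(y)$, $\langle g,z\rangle$ and $\|y\|^2$ cancel. The coefficient of $\|\tilde g\|^2$ is $(\omega^2-q)/\mu\le0$, and $\|\zeta\|\le\Delta_k$. ∎

*Proof of Theorem 1.* Put $a:=(\mu/2L)^\nu\le1$. Then $q=a\theta\le\theta$ and $0<m<1$. Also $8\theta\le a$, because $\nu\le1/2$. Equation (2) reads

$$
\omega=\frac{a\theta}{m\omega+a/2}.
$$

The denominator is at least $a/2$, so $\omega\le2\theta\le a/4$. It is therefore at most $a$, so $\omega\ge\theta$. Moreover, $\omega^2\le2\theta\cdot a/4\le q$. Lemma 1 now gives

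$$
V_{k+1}\le(1-\theta)V_k+6\theta\,\frac{\Delta_k^2}\mu.
$$

Iterating and using $f(x^N)-f^*\le V_N$ proves (5).

The first inequality in (6) follows from $6\theta\le\frac34(\mu/L)^{1-\nu}\le3(\mu/L)^{1-2\nu}$. The second follows from $\bar\theta\le\theta<1$ and $V_0\le(\frac L2+\frac\mu4)R^2\le LR^2$. ∎

## B Proofs from Sec. 2 and Sec. 4

*Proof of Proposition 1.* For every feasible schedule, Hölder's inequality gives

$$
A_N=\sum_k(\alpha_k\delta_k^r)^{\frac\gamma{r+\gamma}}(\delta_k^{-\gamma})^{\frac r{r+\gamma}}\le\epsilon^{\frac\gamma{r+\gamma}}\,T_{\rm total}^{\frac r{r+\gamma}}.
$$

Hence $T_{\rm total}\ge\epsilon^{-\gamma/r}A_N^{(r+\gamma)/r}$. Substitution shows that $\sum_k\alpha_k(\delta_k^*)^r=\epsilon$ and $\sum_k(\delta_k^*)^{-\gamma}=(A_N/\epsilon)^{\gamma/r}A_N$, so $\{\delta_k^*\}$ attains this value. ∎

*Proof of Proposition 2.* By (1) and Def. 1, each coordinate of (7) differs from that of $\nabla f(y^k)$ by at most $L\tau_k/2+2\delta_k/\tau_k=2\sqrt{L\delta_k}$. Thus (4) holds with $\Delta_k^2=4dL\delta_k$. Put $C:=24\,dL/\mu$. By (5) and the choice of $N$,

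$$
f(x^N)-f^*\le\frac\varepsilon2+\sum_{k=0}^{N-1}\alpha_k\delta_k,\qquad\alpha_k:=C\theta(1-\theta)^{N-k-1}.
$$

Take the schedule of Prop. 1 with $r=1$ and $\epsilon=\varepsilon/2$. It guarantees accuracy $\varepsilon$.

Since $\sum_k\alpha_k\le C$, the uniform schedule $\delta_k=\varepsilon/(2C)$ is feasible. The optimal schedule therefore has $T_{\rm total}\le N(2C/\varepsilon)^\gamma$.

For the other bound, put $\sigma:=\gamma/(1+\gamma)\in(0,1)$. Bernoulli's inequality gives $(1-\theta)^\sigma\le1-\sigma\theta$, so summing the geometric series gives $A_N\le(C\theta)^\sigma/(\sigma\theta)$. Consequently,

$$
T_{\rm total}=\Big(\frac2\varepsilon\Big)^\gamma A_N^{1+\gamma}\le\frac{(1+\gamma^{-1})^{1+\gamma}}\theta\Big(\frac{2C}\varepsilon\Big)^\gamma\le\frac{\mathrm e\,(1+\gamma^{-1})}\theta\Big(\frac{2C}\varepsilon\Big)^\gamma.
$$

The two bounds together give (8). ∎
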